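\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\fg}{\boldsymbol{\pi}_{1}}
\newcommand{\rng}{\operatorname{rng}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
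\numberwithin{equation}{section}

\title{The latent dimension of a diffusion on a closed manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An autoencoder reduces a diffusion on a $d$-dimensional manifold to a latent
SDE by pulling the drift and covariance back through the encoder. The existing
convergence theory assumes that the manifold is a single chart and that the
learned decoders converge together with two derivatives. We remove both
assumptions for stationary dynamics and determine exactly how many latent
variables the construction needs. For an elliptic diffusion on a closed
connected manifold, reversible or not, the answer is $d$ whenever $d\ge4$,
whatever the topology, although no closed $d$-manifold embeds in $\R^d$. It is
$2$ for the circle, $3$ for orientable surfaces and the three-sphere, and $4$
for all other surfaces and three-manifolds. With this many variables, one
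smooth autoencoder reproduces sample paths and all moments of first-passage
times to any accuracy. With fewer, reconstruction and two-time distributions
cannot both converge. The link between dynamics and topology is a first-order
round-trip loss computable from the ambient covariance. This loss bounds the
mean-square path error with a constant independent of the dimensions and of
the networks, and convergence of the dynamics forces it to vanish for a
suitable decoder.
\end{abstract}

\section{Introduction}\label{sec:intro}

A stiff stochastic system can be simulated over long times once its slow
motion has been written in a few variables. When that motion is a diffusion
$X$ on a $d$-dimensional manifold $M\subset\R^D$, short simulations provide
its drift $b$ and covariance $\Lambda$ at selected points. The ATLAS
method~\cite{CM,YYM} glues this information into a simulator made of local
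linear models. Hill and Ye~\cite{HY} replace the local models by one
autoencoder, with encoder $\pi:\R^D\to\R^k$ and decoder $\phi:\R^k\to\R^D$.
They regularize it using $\Lambda$, fit a latent SDE to the coefficients that
It\^o's formula assigns to $\pi(X)$, and decode the latent paths. Their
analysis leaves three questions.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Regularity.} Their convergence proof assumes $W^{2,\infty}$
  convergence of the decoders, which training does not control. They pose the
  search for a weaker condition as an open problem.
\item \textbf{Topology.} The manifold must be diffeomorphic to an open subset
  of $\R^d$. This excludes every closed manifold, including tori of dihedral
  angles and rotation groups.
\item \textbf{Latent dimension.} When $M$ is not a chart, it is not known how
  large $k$ must be.
\end{enumerate}

For static data the role of topology is well understood. Exact reconstruction
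is possible precisely when $M$ embeds in $\R^k$~\cite{BHKR,KS2}, which can
require $k=2d$. If $M$ is closed and $k=d$, the uniform reconstruction error is
bounded below~\cite{KS1}. Such obstructions motivate autoencoders with several
charts~\cite{SCL,FG,PI}. Kvalheim and Sontag~\cite{KS1} showed that $k=d$
nevertheless gives arbitrarily small mean-square reconstruction error, by
cutting $M$ open along a null set. A diffusion crosses that cut, so this does
not give correct dynamics. Their long-time results~\cite{KS2} concern
deterministic systems on manifolds covered by Euclidean space, with the
dynamics lifted through the decoder.

If the encoder is not injective, fitting the It\^o coefficients produces
conditional expectations, and the latent SDE is an effective dynamics in the
sense of~\cite{Gy,LL}. The pathwise estimates of Legoll, Leli\`evre and
Olla~\cite{LLO} and of Leli\`evre and Zhang~\cite{LZ} compare this process with
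$\pi(X)$. They require $\pi$ to be a submersion with rapid mixing on its
fibers, and their constants grow with the Lipschitz constants of the latent
coefficients. N\"uske et al.~\cite{NKBC} bound the eigenvalue error of a
reversible effective dynamics by the energy-norm error with which functions of
$\pi$ approximate the eigenfunctions.

We take the Galerkin viewpoint from~\cite{NKBC} and the use of
forward--backward martingales~\cite{LyZ} from~\cite{LLO,LZ}, but compare the
\emph{decoded} process with $X$. Then only the Lipschitz constants of the true
system enter, and the three questions reduce to one: for which $k$ can
$\phi\circ\pi$ approximate the identity in $H^1(M)$? As in the theory of
Sobolev maps between manifolds~\cite{Wh,Be,HL}, the answer is governed by the
two-skeleton of $M$. A thin layer of $M$ can be collapsed onto its two-skeleton
at small Dirichlet energy. A two-complex fits into $\R^4$ up to finitely many
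double points, and points have zero capacity in a surface. In $\R^3$ there is
no such freedom.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item The exact latent dimension of the pullback construction for every
  elliptic diffusion on a closed connected manifold (Theorem~\ref{thm:main}).
  It equals $\max\{d,4\}$, except that it is $2$ for the circle and $3$ for
  orientable surfaces and for $S^3$.
\item A first-order loss that bounds the path error for arbitrary smooth
  encoders (Theorem~\ref{thm:path}), controls passage times without a time
  cutoff (Corollary~\ref{cor:mfpt}), and is necessary for convergence up to a
  change of decoder (Theorem~\ref{thm:converse}). This answers the first
  question for stationary dynamics.
\item A comparison with the training objective of~\cite{HY}. That objective
  controls the dynamics when the Jacobians are bounded and well conditioned,
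  and can fail to do so otherwise (Propositions~\ref{prop:TF}
  and~\ref{prop:TF-fails}).
\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:model} defines the reduced models, and Section~\ref{sec:loss}
the loss. Section~\ref{sec:convergence} relates the loss to the dynamics in
both directions. Section~\ref{sec:dimension} computes the latent dimension, and
Section~\ref{sec:discussion} describes the limits of the result. Two technical
lemmas are proved in the appendix.

\section{Latent Dynamics from an Arbitrary Encoder}\label{sec:model}

\subsection{Standing assumptions}

Consider
\[
  dX_t=b(X_t)\,dt+\eta(X_t)\,dW_t,\qquad \Lambda=\eta\eta^\top,\qquad
  \cA F=DF\,b+\tfrac12\tr(\Lambda\nabla^2F),
\]
where $W$ is a Brownian motion in $\R^r$. We write $\abs{\cdot}$ for the
Euclidean or Frobenius norm and $\norm{\cdot}_2$ for the operator norm.

\begin{assumption}[Stationary dynamics]\label{ass:stat}
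The coefficients $b,\eta$ are $L$-Lipschitz on $\R^D$, and $X$ is stationary
with a law $\fm$ of finite second moment. There is a measurable
$w:\R^D\to\R^r$ with $\abs{w}\le\kappa$ such that
\begin{equation}\label{eq:ibp}
  -\int G\,\cA F\,d\fm
  =\tfrac12\int (DF\,\eta)\cdot(DG\,\eta)\,d\fm-\int G\,w\cdot(DF\,\eta)\,d\fm
\end{equation}
for all smooth $F,G$ with bounded first and second derivatives and $G$ bounded.
\end{assumption}

Reversible dynamics have $w=0$. The assumption allows a noncompact state space,
such as a single chart with a confining drift. Our main setting is the
following.

\begin{assumption}[Closed manifold]\label{ass:closed}
The set $M\subset\R^D$ is a smooth, compact, connected submanifold without
boundary, of dimension $d\ge1$. The coefficients are smooth and compactly
supported, $M$ is invariant, $\rng\Lambda(x)=T_xM$ on $M$, and $X$ is the
stationary solution on $M$.
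\end{assumption}

Assumption~\ref{ass:closed} implies Assumption~\ref{ass:stat}. Indeed, $\fm$
then has a smooth positive density on $M$, and $\cA=\cS+v$, where $\cS$ is
symmetric in $L^2(\fm)$ and $v$ is a smooth tangent vector field. One takes
$w=\eta^\dagger v$.

\subsection{It\^o pullback by regression}

A \emph{reduced model of latent dimension $k$} is a triple $(\pi,\phi,\delta)$.
Here $\pi\in C_c^\infty(\R^D;\R^k)$, the map $\phi:\R^k\to\R^D$ is smooth with
bounded first and second derivatives, and $\delta>0$ is a bandwidth. No rank or
injectivity condition is imposed.

The regression targets of~\cite{HY} for the latent drift and covariance are
$\cA\pi$ and $D\pi\,\Lambda\,D\pi^\top$. We fit them by Gaussian kernel
regression. Let $x\sim\fm$ and $\xi\sim N(0,I_k)$ be independent, put
$\zeta=\pi(x)+\delta\xi$, and let $\nu$ be the law of $\zeta$. Define
\begin{equation}\label{eq:coeff}
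  \mu(z)=\E\bigl[\cA\pi(x)-\tfrac12\delta\xi\bigm|\zeta=z\bigr],\qquad
  \Sigma(z)=\E\bigl[D\pi\,\Lambda\,D\pi^\top(x)\bigm|\zeta=z\bigr]+\delta^2I_k .
\end{equation}
The terms $-\frac12\delta\xi$ and $\delta^2I_k$ make the latent SDE elliptic
and preserve $\nu$. If $\pi|_M$ is an embedding and $\delta\to0$, the values
of~\eqref{eq:coeff} at $z=\pi(x)$ tend to the two targets at $x$.

To drive both processes by common noise, set
$\sigma_1(z)=\E[D\pi\,\eta\mid\zeta=z]$ and
$\sigma_2=(\Sigma-\sigma_1\sigma_1^\top)^{1/2}$. The latent and decoded
processes are
\begin{equation}\label{eq:latent}
  dZ_t=\mu(Z_t)\,dt+\sigma_1(Z_t)\,dW_t+\sigma_2(Z_t)\,dW'_t,\qquad
  Z_0=\pi(X_0)+\delta\xi,\qquad Y_t=\phi(Z_t),
\end{equation}
where $X_0,\xi,W$ and the $k$-dimensional Brownian motion $W'$ are independent.
The generator of $Z$ is $\bar\cA f=Df\,\mu+\frac12\tr(\Sigma\nabla^2f)$, so its
law does not depend on this factorization of $\Sigma$.

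It is convenient to regard $\xi$ as an Ornstein--Uhlenbeck process. For
functions $F(x,\xi)$, write
\[
  \tilde\cA F=\cA F+\tfrac12\tr\nabla_\xi^2F-\tfrac12D_\xi F\,\xi,\qquad
  \sD F=(D_xF\,\eta,\;D_\xi F).
\]
Pad $w$ with $k$ zeros. Then~\eqref{eq:ibp} and Gaussian integration by parts
give, for the same classes of functions,
\begin{equation}\label{eq:ibp2}
  -\E[G\,\tilde\cA F]=\tfrac12\E[\sD F\cdot\sD G]-\E[G\,w\cdot\sD F].
\end{equation}

\begin{lem}[The latent process]\label{lem:latent}
Under Assumption~\ref{ass:stat}, the coefficients in~\eqref{eq:latent} are
smooth, with bounded derivatives of every positive order. The process $Z$ is
stationary with law $\nu$, which has a smooth positive density. For $f$ with
bounded first and second derivatives,
\begin{equation}\label{eq:galerkin}
  \bar\cA f(z)=\E[\tilde\cA(f\circ\zeta)\mid\zeta=z],\qquad
  Df\,\Sigma\,Df^\top(z)=\E[\,\abs{\sD(f\circ\zeta)}^2\mid\zeta=z].
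\end{equation}
\end{lem}

\begin{proof}
The measure $\nu$ is a Gaussian mixture. Given $\zeta=z$, the law of $x$ is
proportional to $\exp\{(z\cdot\pi(x)-\frac12\abs{\pi(x)}^2)/\delta^2\}\,\fm(dx)$.
For bounded $H$, each derivative of $\E[H(x)\mid\zeta=z]$ is therefore a power
of $\delta^{-2}$ times a joint cumulant of $H$ and $\pi$, and is bounded. Since
$\delta\xi=z-\pi(x)$ and $\Sigma-\sigma_1\sigma_1^\top\succeq\delta^2I_k$, the
first claim follows.

The chain rule gives~\eqref{eq:galerkin}, because
$\tilde\cA\zeta=\cA\pi-\frac12\delta\xi$ and $\sD\zeta=(D\pi\,\eta,\delta I_k)$.
Taking $G=1$ in~\eqref{eq:ibp2} yields $\int\bar\cA f\,d\nu=0$ for
$f\in C_c^\infty$. By Echeverr\'ia's theorem~\cite[Thm.~4.9.17]{EK}, this
identity gives a stationary solution of the martingale problem with marginal
$\nu$. The coefficients are Lipschitz, so that solution has the law of $Z$.
\end{proof}

\section{The Round-Trip Loss and Geometric Penalties}\label{sec:loss}

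For $\delta\ge0$, define the \emph{round-trip loss}
\begin{equation}\label{eq:loss}
  \cJ_\delta(\pi,\phi)=\E\Bigl[\abs{\phi(\zeta)-x}^2
  +\abs{(D\phi(\zeta)D\pi(x)-I_D)\Lambda(x)^{1/2}}^2
  +\delta^2\abs{D\phi(\zeta)}^2\Bigr].
\end{equation}
The middle term asks that encoding and then decoding preserve the directions in
which the process diffuses. It uses only first derivatives and the observed
covariance. By dominated convergence, $\cJ_\delta\to\cJ_0$ as $\delta\to0$ for
a fixed pair. Under Assumption~\ref{ass:closed},
\begin{equation}\label{eq:H1}
  C^{-1}\norm{\phi\circ\pi-\id}_{H^1(M)}^2\le\cJ_0(\pi,\phi)
  \le C\norm{\phi\circ\pi-\id}_{H^1(M)}^2,
\end{equation}
with $C$ independent of $\pi$, $\phi$ and $k$.

We compare this loss with the objective of~\cite{HY}, where $k=d$. Let $P$ and
$\hat P$ be the orthogonal projectors onto $\rng\Lambda(x)$ and
$\rng D\phi(\pi(x))$. The population versions of their reconstruction, tangent
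and inverse-consistency penalties are
\[
  \cL_R=\E\abs{\phi(\pi(x))-x}^2,\qquad
  \cL_T=\tfrac12\E\abs{\hat P-P}^2,\qquad
  \cL_F=\E\abs{D\pi\,D\phi-I_d}^2 .
\]

\begin{prop}[Bounded Jacobians]\label{prop:TF}
Suppose that, for $\fm$-almost every $x$, we have
$\norm{\Lambda}_2\le\bar\lambda$, $\norm{D\pi}_2\le R_0$,
$\norm{D\phi}_2\le R_0$ and $\sigma_{\min}(D\phi)\ge s>0$. Then
\[
  \cJ_0\le\cL_R+2\bar\lambda\bigl[(R_0/s)^2\cL_F+2(1+R_0^2)^2\cL_T\bigr].
\]
\end{prop}

\begin{proof}
Write $J=D\phi$ and $K=D\pi$. Since $\hat P=JJ^\dagger$,
\[
  (JK-I_D)P=J(KJ-I_d)J^\dagger+(JK-I_D)(P-\hat P).
\]
Take norms and use $\Lambda^{1/2}=P\Lambda^{1/2}$.
\end{proof}

Without such bounds, the three penalties do not detect a cut in the manifold.

\begin{prop}[Unbounded Jacobians]\label{prop:TF-fails}
Under Assumption~\ref{ass:closed}, if $D\ge3d$ and $k=d$, then
$\inf_{\pi,\phi}(\cL_R+\cL_T+\cL_F)=0$.
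\end{prop}

\begin{proof}
Choose finitely many disjoint closed coordinate balls of total mass at least
$1-\varepsilon$. Let $\pi|_M$ map them diffeomorphically onto disjoint balls in
$\R^d$. Let $\phi_0\in C_c^\infty$ invert $\pi$ on these balls, with
$\abs{\phi_0}\le\max_M\abs{x}$. Put $\phi(z)=\phi_0(z)+Hz$ for a small matrix
$H$, and consider $N(x)=(I_D-P(x))D\phi(\pi(x))$. The non-injective linear maps
from $\R^d$ to a normal space have codimension $D-2d+1>d$. By parametric
transversality, for almost every $H$ the map $N(x)$ is injective at every
$x\in M$.

Extend $\pi$ off $M$ with normal derivative $(I_d-D\pi\,P\,D\phi)N^\dagger$.
Then $D\pi\,D\phi=I_d$ on $M$, so $\cL_F=0$. The integrand of $\cL_T$ is at
most $d$, so $\cL_R+\cL_T=O(\varepsilon)$ when $H$ is small enough.
\end{proof}

Theorem~\ref{thm:main} will show that on a closed surface the dynamics cannot
converge with $k=2$, even though these penalties can be made to tend to zero.

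\section{Convergence Theory}\label{sec:convergence}

\subsection{From the loss to paths and passage times}

The drift of $Y$ contains second derivatives of both networks and need not be
close to $b(Y)$. We will show that the difference is small in $H^{-1}(\nu)$.
The following standard form of the Lyons--Zheng estimate shows that this
suffices. Its proof is in Appendix~\ref{app:deferred}. Write
\[
  \norm{g}_*^2=\int\bigl(g^2+\tfrac12Dg\,\Sigma\,Dg^\top\bigr)\,d\nu .
\]

\begin{lem}\label{lem:fb}
Let $V:\R^k\to\R$ be locally Lipschitz, with
$\abs{\int gV\,d\nu}\le a\norm{g}_*$ for all $g\in C_c^\infty$. Then
\[
  \E\sup_{t\le T}\Bigl|\int_0^tV(Z_s)\,ds\Bigr|^2\le(2T^2+36T)\,a^2 .
\]
\end{lem}

\begin{thm}[Path error]\label{thm:path}
Under Assumption~\ref{ass:stat}, every reduced model satisfies
\[
  \E\sup_{t\le T}\abs{X_t-Y_t}^2\le C(T,L,\kappa)\,\cJ_\delta(\pi,\phi).
\]
The constant does not otherwise depend on $D$, $d$, $k$, $\delta$, $\pi$ or
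$\phi$.
\end{thm}

\begin{proof}
Let $\Delta(x,\xi)=\phi(\zeta)-x$, so that
$\cJ_\delta=\E[\abs{\Delta}^2+\abs{\sD\Delta}^2]$. It\^o's formula gives
\[
  dY=[b(Y)+V(Z)]\,dt+[\eta(Y)+N_1(Z)]\,dW+N_2(Z)\,dW',
\]
where $V=\bar\cA\phi-b\circ\phi$, $N_1=D\phi\,\sigma_1-\eta\circ\phi$ and
$N_2=D\phi\,\sigma_2$.

For the noise terms, the conditional bias--variance decomposition reads
\[
  \abs{N_1(z)}^2+\abs{N_2(z)}^2
  =\E\bigl[\abs{D\phi(z)D\pi(x)\eta(x)-\eta(\phi(z))}^2
  +\delta^2\abs{D\phi(z)}^2\bigm|\zeta=z\bigr].
\]
Adding and subtracting $\eta(x)$ gives
\begin{equation}\label{eq:noise}
  \int(\abs{N_1}^2+\abs{N_2}^2)\,d\nu\le2(1+L^2)\cJ_\delta .
\end{equation}

For the drift, fix a coordinate $i$ and $g\in C_c^\infty(\R^k)$. Put
$G=g\circ\zeta$ and $\beta_i=b_i(x)-b_i(\phi(\zeta))$. Since
$\tilde\cA x_i=b_i$, equations~\eqref{eq:galerkin} and~\eqref{eq:ibp2} give
\[
  \int gV_i\,d\nu=\E\bigl[G(\tilde\cA\Delta_i+\beta_i)\bigr]
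  =-\tfrac12\E[\sD\Delta_i\cdot\sD G]
   +\E\bigl[G(w\cdot\sD\Delta_i+\beta_i)\bigr].
\]
By~\eqref{eq:galerkin}, $\norm{g}_*^2=\E[G^2+\frac12\abs{\sD G}^2]$. Hence
Cauchy--Schwarz bounds the last expression in absolute value by
$a_i\norm{g}_*$, where
\[
  a_i^2=\tfrac12\E\abs{\sD\Delta_i}^2+\E(w\cdot\sD\Delta_i+\beta_i)^2,\qquad
  \sum_ia_i^2\le(\tfrac12+2\kappa^2+2L^2)\cJ_\delta .
\]
Lemma~\ref{lem:fb}, summed over $i$, yields
\begin{equation}\label{eq:drift}
  \E\sup_{t\le T}\Bigl|\int_0^tV(Z_s)\,ds\Bigr|^2
  \le(2T^2+36T)(\tfrac12+2\kappa^2+2L^2)\cJ_\delta .
\end{equation}

Finally, $\E\abs{X_0-Y_0}^2=\E\abs{\Delta}^2$. Subtract the equations for $X$
and $Y$, and use Doob's inequality, stationarity of $Z$, \eqref{eq:noise}
and~\eqref{eq:drift}. The finite function
$\theta(t)=\E\sup_{s\le t}\abs{X_s-Y_s}^2$ satisfies
\[
  \theta(t)\le C'(T,L,\kappa)\cJ_\delta+6(T+4)L^2\int_0^t\theta(s)\,ds,
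  \qquad t\le T.
\]
Gronwall's lemma completes the proof.
\end{proof}

Call a smooth $f:\R^D\to\R$ a \emph{target} if $f$ is negative somewhere on $M$
and $0$ is a regular value of $f|_M$. Targets describe, for example,
neighborhoods of metastable wells.

\begin{cor}[Passage times]\label{cor:mfpt}
Under Assumption~\ref{ass:closed}, let $(\pi_n,\phi_n,\delta_n)$ be reduced
models with $\cJ_{\delta_n}(\pi_n,\phi_n)\to0$. For a target $f$, set
$\tau=\inf\{t:f(X_t)<0\}$ and $\tau_n=\inf\{t:f(Y^n_t)<0\}$. Then
$\E\abs{\tau_n-\tau}^p\to0$ for every $p\ge1$.
\end{cor}

\begin{proof}
By ellipticity, almost surely $\tau$ is finite and equals
$\inf\{t:f(X_t)\le0\}$. The hitting time is continuous at such paths under
locally uniform convergence. Theorem~\ref{thm:path} therefore gives
$\tau_n\to\tau$ in probability.

It remains to bound the tails uniformly. Let $\lambda_1>0$ be the spectral gap
of $\cS$, and let $\lambda=\min\{\lambda_1,\frac12\}$. Tensorizing Poincar\'e
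inequalities gives
$\operatorname{Var}(G)\le\frac1{2\lambda}\E\abs{\sD G}^2$. Taking
$G=g\circ\zeta$ transfers this inequality to every latent process. For
$g\in C_c^\infty$, the latent semigroup $g_t=\mathsf P_tg$ has bounded first
and second derivatives, and
$\frac{d}{dt}\int g_t^2\,d\nu=-\int Dg_t\,\Sigma\,Dg_t^\top d\nu$.
Consequently, by density,
\[
  \norm{\mathsf P_tg-\textstyle\int g\,d\nu}_{L^2(\nu)}
  \le e^{-\lambda t}\norm{g}_{L^2(\nu)}\qquad\text{for all }g\in L^2(\nu).
\]

Let $O_n=\{f\circ\phi_n\ge0\}$ and $3a=\fm(f<0)>0$. For large $n$ we have
$\nu_n(O_n)\le1-2a$. Choose $t_0$ with $e^{-\lambda t_0}\le a$. The operator
$1_{O_n}\mathsf P_{t_0}1_{O_n}$ then has norm at most $\nu_n(O_n)+a\le1-a$ on
$L^2(\nu_n)$. Thus $\Prob(\tau_n>jt_0)\le(1-a)^j$ for all integers $j\ge1$. The
same argument applies to $X$, and uniform integrability gives the claim.
\end{proof}

\noindent\textbf{Other initial laws and finite data.}
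Starting $X$ from a bounded density with respect to $\fm$ multiplies each of
these error expectations by at most the supremum of that density. Both results
therefore cover starts inside one well.

One may also replace $\fm$ in the conditional expectations by the empirical
measure of $m$ independent samples. For a fixed model, the resulting
coefficients are Lipschitz uniformly in $m$, by the proof of
Lemma~\ref{lem:latent}. They converge pointwise almost surely, and their
differences from the population coefficients are uniformly bounded. Gronwall's
lemma shows that the latent paths converge to $Z$ in mean square, uniformly on
$[0,T]$, as $m\to\infty$.

\subsection{From the dynamics back to the loss}

A much weaker form of convergence already forces the encoder to admit a good
first-order inverse.

\begin{thm}[Necessity]\label{thm:converse}
Under Assumption~\ref{ass:closed}, suppose that reduced models
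$(\pi_n,\phi_n,\delta_n)$ satisfy
\begin{equation}\label{eq:weak}
  Y_0^n-X_0\to0\ \text{in probability},\qquad
  (Y_0^n,Y_t^n)\Rightarrow(X_0,X_t)\ \text{for every }t>0 .
\end{equation}
Then there are smooth, compactly supported decoders $\phi_n'$ with
$\cJ_0(\pi_n,\phi_n')\to0$.
\end{thm}

\begin{proof}
Fix a coordinate $i$, and choose $f\in C_c^\infty(\R^D)$ equal to $(1-\cA)x_i$
on $M$. Then $x_i=\int_0^\infty e^{-t}\E_xf(X_t)\,dt$ on $M$. Define
\[
  u_n^i(z)=\int_0^\infty e^{-t}\,\E_zf(\phi_n(Z_t^n))\,dt,\qquad
  U_n=u_n^i\circ\zeta_n .
\]
The function $u_n^i$ is bounded by $\sup\abs f$ and solves
$(1-\bar\cA_n)u_n^i=f\circ\phi_n$. It is smooth by elliptic regularity. On
functions of $(x,\xi)$, use the inner product
$\langle F,G\rangle_1=\E[FG+\frac12\sD F\cdot\sD G]$.

Both $u_n^i$ and $\bar\cA_nu_n^i$ are bounded, so the martingale part of
$u_n^i(Z^n)$ is bounded on bounded time intervals. It\^o's formula for its
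square, together with stationarity, gives
\[
  \norm{U_n}_1^2=\int u_n^i\,(f\circ\phi_n)\,d\nu_n
  =\int_0^\infty e^{-t}\,\E[f(Y_0^n)f(Y_t^n)]\,dt .
\]
By~\eqref{eq:weak}, this tends to $\int x_if\,d\fm=\norm{x_i}_1^2$.

Next choose $\psi\in C_c^\infty(\R^D)$ equal to $(1-\cS)x_i$ on $M$. Integrate
by parts in $x$, and use the uniform bound on $U_n$ with the first condition
in~\eqref{eq:weak}:
\[
  \langle U_n,x_i\rangle_1=\E[U_n\psi(x)]
  =\E[U_n\psi(\phi_n(\zeta_n))]+o(1)
  =\int_0^\infty e^{-t}\,\E[\psi(Y_0^n)f(Y_t^n)]\,dt+o(1).
\]
This tends to $\int x_i\psi\,d\fm=\norm{x_i}_1^2$. Hence
$\norm{U_n-x_i}_1\to0$.

Sum over $i$ and write $u_n=(u_n^1,\dots,u_n^D)$. By Fubini's theorem there are
$\xi_n\in\R^k$ such that $u_n(\pi_n(\cdot)+\delta_n\xi_n)\to\id$ in $H^1(M)$.
Take $\phi_n'(z)=u_n(z+\delta_n\xi_n)$, cut off outside a neighborhood of
$\pi_n(M)$.
\end{proof}

\section{The Latent Dimension}\label{sec:dimension}

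The preceding results lead to a quantity that does not involve the diffusion:
\[
  k(M)=\min\Bigl\{k:\ \inf\norm{\phi\circ\pi-\id}_{H^1(M)}=0\Bigr\},
\]
where the infimum is over $\pi\in C^\infty(M;\R^k)$ and
$\phi\in C_c^\infty(\R^k;\R^D)$. If the infimum vanishes for $k$, it vanishes
for every larger $k$. Throughout this section $M$ is closed and connected, and
$\fg$ denotes the fundamental group.

\subsection{Two approximation lemmas}

The first lemma allows us to work with discontinuous encoders.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\pi\in H^1(M;\R^k)$ be bounded and let $\phi:\R^k\to\R^D$ be Lipschitz.
Then $\phi\circ\pi$ is an $H^1$ limit of maps $\phi'\circ\pi'$ with $\pi'$
smooth and $\phi'\in C_c^\infty$.
\end{lem}

\begin{proof}
Cut off $\phi$ away from the range of $\pi$ and mollify it, obtaining $\phi_j$.
The maps $\phi_j\circ\pi$ are bounded in $H^1$ and converge uniformly to
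$\phi\circ\pi$, so they converge weakly. By Mazur's lemma, convex combinations
converge strongly. Each combination equals $\phi'\circ\pi$ for some
$\phi'\in C_c^\infty$. For this fixed $\phi'$, the map
$\pi\mapsto\phi'\circ\pi$ is continuous on $H^1$. Now approximate $\pi$ by
smooth maps.
\end{proof}

The second lemma is the radial projection of Federer and Fleming~\cite{FF}. Let
$\cC$ be a subcomplex of the cubical grid of mesh $h$ in a Euclidean space, and
let $\cC^{(\ell)}$ be its $\ell$-skeleton. Let $S_\ell$ be the set of points
having at least $\ell+1$ coordinates in $h(\Z+\frac12)$. The proof is in
Appendix~\ref{app:deferred}.

\begin{lem}[Retraction onto a skeleton]\label{lem:skeleton}
Let $A\subset\cC$ be a subcomplex and $\ell\in\{1,2\}$. There is a continuous
retraction
\[
  \Pi:A\cup(\cC\setminus S_\ell)\to A\cup\cC^{(\ell)}
\]
that maps points of each closed cube into that cube. Suppose further that
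$\ell=2$, that $\cC$ is bi-Lipschitz equivalent to a closed $d$-manifold, and
that $u$ is Lipschitz on $Q=A\cup\cC^{(2)}$. Then $u\circ\Pi\in H^1(\cC)$, and
for every $d$-cube $F$,
\begin{equation}\label{eq:energy}
  \int_F\abs{\nabla(u\circ\Pi)}^2\le C_d
  \sum_{G}h^{d-\dim G}\int_G\abs{\nabla u}^2 ,
\end{equation}
where $G$ ranges over the faces of $F$ that lie in $Q$ and have dimension at
least two.
\end{lem}

\subsection{Construction of the autoencoder}

\begin{prop}\label{prop:upper}
If $d\ge3$, then $k(M)\le\max\{d,4\}$. If $M$ is diffeomorphic to $S^3$, then
$k(M)\le3$.
\end{prop}

\begin{proof}
Put $k=\max\{d,4\}$.

\smallskip
\noindent\textbf{Step 1: collapse a thin layer.}
Realize a smooth triangulation of $M$ with $N$ vertices inside the standard
simplex of $\R^N$. The map $y\mapsto y/\max_jy_j$ is a bi-Lipschitz
homeomorphism onto a union $\cC$ of $d$-faces of $[0,1]^N$, which we call the
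coarse cubes. We identify $M$ with $\cC$, which changes $H^1$ norms by bounded
factors. Let $\iota:\cC\to\R^D$ be the Lipschitz map corresponding to the
identity of $M$.

Subdivide $\cC$ with mesh $h=1/n$, where $n\ge3$. Let $B$ be the union of the
cubes $[h,1-h]^d$, one inside each coarse cube. Put $Q=B\cup\cC^{(2)}$, and let
$\Pi$ be the retraction of Lemma~\ref{lem:skeleton} with $A=B$ and $\ell=2$. It
fixes $B$ and moves other points by $O(h)$. There are $O(h^{1-d})$ fine
$d$-cubes outside $B$. By~\eqref{eq:energy}, $\iota\circ\Pi$ has energy
$O(h^d)$ on each. Thus
\begin{equation}\label{eq:layer}
  \norm{\iota\circ\Pi-\iota}_{H^1}^2\le Ch ,
\end{equation}
with $C$ independent of $h$. Fix $h$ until the end of Step~3.

\smallskip
\noindent\textbf{Step 2: map $Q$ into $\R^k$ with finitely many double points.}
Let $Q'$ be the intersection of $Q$ with the slightly larger cubes
$[h/2,1-h/2]^d$, and let $Q''$ be the closure of $Q\setminus Q'$. Then $Q''$ is
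a polyhedron of dimension at most two, disjoint from $B$. Place the larger
cubes disjointly in $\R^k$ by affine embeddings. This defines an injective map
$e:Q'\to\R^k$.

The set $\Omega=\R^k\setminus e(B)$ is the complement of finitely many disjoint
compact convex sets. Since $k\ge3$, it is connected and simply connected.
Therefore $e|_{Q'\cap Q''}$ extends to a continuous map $Q''\to\Omega$.

Triangulate $Q$ so that $B,Q',Q''$ are subcomplexes and $Q'$ is full, meaning
that a simplex lies in $Q'$ whenever all its vertices do. Replace $e$ by its
simplexwise affine interpolant. This does not change $e$ on $Q'$, and it
preserves $e(Q'')\subset\Omega$ if the triangulation is fine enough. Call the
vertices outside $Q'$ \emph{free}. Small changes of their images also preserve
$e(Q'')\subset\Omega$.

Consider $y,y'\in Q$ with $e(y)=e(y')$. If either point lies in $B$, then both
lie in $Q'$, so $y=y'$. If their barycentric coordinates agree at all free
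vertices and $y\ne y'$, fullness gives $y-y'=t(y_0-y_0')$ and
$e(y)-e(y')=t(e(y_0)-e(y_0'))$ in barycentric coordinates, for some $t>0$ and
distinct $y_0,y_0'\in Q'$. This contradicts injectivity on $Q'$.

It remains to consider open simplices $\mathsf s,\mathsf s'$ outside $B$, which
have dimension at most two. Let $O\subset\mathsf s\times\mathsf s'$ be the open
set of pairs whose coordinates differ at some free vertex. On $O$, the
difference $e(y)-e(y')$ is a submersion as a function of the images of the free
vertices. By parametric transversality, for almost every choice of these images
its zero set in $O$ is empty or a manifold of dimension at most $4-k\le0$. That
zero set is relatively open in the convex set
$\{(y,y')\in\mathsf s\times\mathsf s':e(y)=e(y')\}$, so it has at most one
point. We may therefore arrange that
\[
  \Gamma=\{y\in Q:\ e(y)=e(y')\text{ for some }y'\ne y\}
\]
is finite and disjoint from $B$.

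\smallskip
\noindent\textbf{Step 3: define the decoder.}
For small $t>0$, put
\[
  \chi_t(y)=\min\Bigl\{1,\frac{\log_+(\dist(y,\Gamma)/t^2)}{\log(1/t)}\Bigr\},
  \qquad u_t=\chi_t\,\iota ,
\]
with $\chi_t=1$ if $\Gamma$ is empty. This cutoff vanishes near $\Gamma$ and
equals one on $B$. Its Dirichlet energy on each two-face is $O(1/\log(1/t))$.
Every face of $Q$ of dimension greater than two lies in $B$.
Hence~\eqref{eq:energy} shows that the energy of $(u_t-\iota)\circ\Pi$ tends to
zero. This map vanishes on $B$, so the Poincar\'e inequality gives
\begin{equation}\label{eq:cutoff}
  \norm{(u_t-\iota)\circ\Pi}_{H^1}\to0\qquad(t\to0).
\end{equation}

Since $u_t$ vanishes on $\Gamma$, the formula $\phi_t(e(y))=u_t(y)$ defines a
map on $e(Q)$. It vanishes near $e(\Gamma)$. Near any other point of $e(Q)$,
the inverse of $e$ is piecewise linear and hence Lipschitz. By compactness
$\phi_t$ is Lipschitz on $e(Q)$, and it extends to a Lipschitz map on $\R^k$.

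The encoder $\pi=e\circ\Pi$ is bounded and belongs to $H^1$ by
Lemma~\ref{lem:skeleton}. Moreover $\phi_t\circ\pi=u_t\circ\Pi$. Combine
\eqref{eq:layer}, \eqref{eq:cutoff} and Lemma~\ref{lem:smooth}, choosing first
$h$ and then $t$ small. This proves $k(M)\le k$.

\smallskip
\noindent\textbf{The three-sphere.}
Let $\Pi_t$ project the ball of radius $t$ about the north pole radially onto
its boundary, and fix all other points. Then
$\norm{\Pi_t-\id}_{H^1}^2=O(t^3)$. Take $\pi$ to be $\Pi_t$ followed by
stereographic projection, and take $\phi$ to be inverse stereographic
projection followed by the embedding in $\R^D$. Apply Lemma~\ref{lem:smooth}.
\end{proof}

\subsection{Topological obstructions}

Small $H^1$ error does not keep $\phi\circ\pi$ near $M$. On a typical
two-complex, however, the parts of the image that stray have small area. This
is enough to recover the fundamental group.

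\begin{lem}\label{lem:retract}
Let $k\ge k(M)$. Let $K\subset M$ be a finite connected simplicial complex of
dimension at most two, embedded by a map that is smooth on each simplex. There
are a compact connected smooth $k$-dimensional submanifold $U\subset\R^k$, with
boundary, and continuous maps $K\to U\to K$ whose composition induces an
isomorphism of fundamental groups.
\end{lem}

\begin{proof}
Choose $\beta>0$ and a retraction $\varrho$ of the closed
$4\beta$-neighborhood of $K$ in $\R^D$ onto $K$. Let $R=\phi\circ\pi$ and
$\varepsilon=\norm{R-\id}_{H^1(M)}$. We may take $\varepsilon$ as small as we
wish. The constants below do not depend on $\pi$ or $\phi$.

\smallskip
\noindent\textbf{Step 1: choose a good copy of $K$.}
Let $p$ be the nearest-point projection onto $M$, and put $T_a(y)=p(y+a)$. Let
$a$ range over a fixed ball about the origin, small enough that
$\abs{T_a(y)-y}\le\beta$ and $T_a$ is smooth with uniformly bounded derivative.
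For measurable $g\ge0$ on $M$, the tubular neighborhood formula gives
$\int g(T_ay)\,da\le C\int_Mg$, uniformly in $y$. Apply this with
$g=\abs{R-\id}^2+\abs{\nabla(R-\id)}^2$ and integrate over the edges and
triangles $\mathsf s$ of $K$. For some $a$, the map $E=(R-\id)\circ T_a$
satisfies
\[
  \sum_{\mathsf s}\norm{E}_{H^1(\mathsf s)}^2\le C\varepsilon^2 .
\]
The one-dimensional Sobolev inequality gives $\abs E\le\beta$ on the
one-skeleton $K^{(1)}$, once $\varepsilon$ is small.

\smallskip
\noindent\textbf{Step 2: avoid a set of codimension two.}
Put $F=R\circ T_a$ and $H=F(\{y\in K:\abs{E(y)}>\beta\})$. By the area formula
and Chebyshev's inequality, the projection of $H$ onto each coordinate
two-plane has area at most
\[
  \int_{\{\abs E>\beta\}}\abs{\nabla F}^2
  \le2\int_K\abs{\nabla E}^2+C\beta^{-2}\int_K\abs E^2\le C'\varepsilon^2 ,
\]
where the integrals are over the triangles. Give $\R^D$ a cubical grid $\cC$ of
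mesh $h=\beta/\sqrt D$, translated uniformly at random. The probability that
$H$ meets the correspondingly translated set $S_1$ is at most
$\binom D2C'\varepsilon^2/h^2$. For small $\varepsilon$, we can thus fix a
translation with $H\cap S_1=\emptyset$.

\smallskip
\noindent\textbf{Step 3: map back to $K$.}
Let $A$ be the union of the closed $D$-cubes that meet the closed
$3\beta$-neighborhood of $K$. Then $\varrho$ is defined on $A$. Every point of
$F(K)\setminus H$ is within $2\beta$ of $K$, and so is interior to $A$.
Therefore $F(K)$ lies in the open set
$O=\operatorname{int}A\cup(\R^D\setminus S_1)$.

Lemma~\ref{lem:skeleton} gives $\Pi:O\to A\cup\cC^{(1)}$. Since $K$ is path
connected, $\varrho|_A$ extends over the remaining vertices and edges to a
continuous map $\bar\varrho:A\cup\cC^{(1)}\to K$. Choose a compact connected
smooth neighborhood $U$ of $\pi(T_aK)$ inside the open set $\phi^{-1}(O)$. The
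required maps are $\pi\circ T_a$ and $\bar\varrho\circ\Pi\circ\phi$.

On $K^{(1)}$ their composition is $\varrho\circ F$. The straight-line homotopy
from $F$ to the inclusion stays within $2\beta$ of $K$. Applying $\varrho$
shows that the composition, restricted to $K^{(1)}$, is homotopic to the
inclusion into $K$. Since $\fg(K^{(1)})\to\fg(K)$ is onto, the composition
induces a change-of-basepoint isomorphism on $\fg(K)$.
\end{proof}

A group is \emph{locally indicable} if each nontrivial finitely generated
subgroup maps onto $\Z$. We use two published results on three-manifolds. The
first is the Howie--Short theorem~\cite[Thm.~3.1]{BRW}: a compact connected
orientable irreducible three-manifold with positive first Betti number has
locally indicable fundamental group. The second is Perelman's theorem~\cite{MT}:
a closed simply connected three-manifold is diffeomorphic to $S^3$.

\begin{prop}\label{prop:lower}
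The following hold.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $k(M)\ge d$.
\item If $d\le2$ and $M$ is orientable, then $k(M)\ge d+1$.
\item If $M$ contains a closed nonorientable surface, then $k(M)\ge4$.
\item If $d=3$ and $k(M)=3$, then $M$ is diffeomorphic to $S^3$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{(i)} If $k<d$, then $D\pi$ annihilates a unit tangent vector at every
point. Thus $\abs{\nabla(\phi\circ\pi-\id)}\ge1$ everywhere.

\smallskip
\noindent\textbf{(ii)} Choose a smooth compactly supported $d$-form $\omega$ on
$\R^D$ with $\int_M\omega=1$. If $k=d$, the form $\phi^*\omega$ is exact on
$\R^d$, so $\int_M(\phi\circ\pi)^*\omega=0$. On the other hand, $R^*\omega$ is
at most quadratic in $DR$, with bounded continuous coefficients in $R$. Hence
$R\to\id$ in $H^1$ implies $\int_MR^*\omega\to1$.

\smallskip
\noindent\textbf{(iii)} Suppose $k(M)\le3$, and apply Lemma~\ref{lem:retract}
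with $k=3$ and $K$ a connected closed nonorientable surface. Then $H_1(K;\Z)$
injects into $H_1(U;\Z)$. The first group has an element of order two. By
Alexander duality the second is isomorphic to $H^1(S^3\setminus U;\Z)$, which
is torsion free. This is a contradiction.

\smallskip
\noindent\textbf{(iv)} If $M$ were nonorientable, the boundary of a tube around
an orientation-reversing embedded loop would be a Klein bottle,
contradicting~(iii). So $M$ is orientable. If $H_1(M;\Z)$ were infinite, $M$
would contain a connected closed oriented nonseparating surface. Attaching a
tube along an arc from one side of this surface to the other would give a
one-sided, hence nonorientable, surface. So $H_1(M;\Z)$ is finite.

Apply Lemma~\ref{lem:retract} to the two-skeleton of a smooth triangulation. It
shows that $\fg(M)$ injects into $\fg(U)$ for a compact connected
three-manifold $U\subset S^3$. Decompose $U$ into prime summands. By
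Alexander's theorem every smooth sphere in $S^3$ bounds a ball on each side, so
each summand embeds in $S^3$ and is irreducible. A summand with nontrivial
fundamental group has nonempty boundary containing no sphere. It therefore has
positive first Betti number~\cite[Lem.~3.3]{BRW}, and its group is locally
indicable.

By the Kurosh subgroup theorem, the free product $\fg(U)$ is locally indicable
too. Its finitely generated subgroup $\fg(M)$ has finite abelianization, and
must be trivial. Perelman's theorem finishes the proof.
\end{proof}

\subsection{Main result}

\begin{thm}[Latent dimension of a diffusion]\label{thm:main}
Under Assumption~\ref{ass:closed},
\[
  k(M)=\begin{cases}
    2,& M\text{ is a circle},\\
    3,& M\text{ is an orientable surface or is diffeomorphic to }S^3,\\
    4,& M\text{ is any other manifold of dimension two or three},\\
    d,& d\ge4 .
  \end{cases}
\]
This number is the exact threshold for reproducing the dynamics.
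\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $k\ge k(M)$, there are reduced models of latent dimension $k$ such that
  \[
    \E\sup_{t\le T}\abs{X_t-Y_t^n}^2\to0,\qquad \E\abs{\tau_n-\tau}^p\to0
  \]
  for every $T<\infty$, every $p\ge1$ and every target. The encoders
  \textup(near $M$\textup) and the decoders can be chosen to be $\tanh$
  networks with one hidden layer.
\item If $k<k(M)$, no sequence of reduced models of latent dimension $k$
  satisfies~\eqref{eq:weak}.
\end{enumerate}
\end{thm}

\begin{proof}
The circle embeds smoothly in $\R^2$, orientable surfaces in $\R^3$, and all
surfaces in $\R^4$. Extending the inverse of an embedding gives an exact
autoencoder. Together with Propositions~\ref{prop:upper} and~\ref{prop:lower},
this proves the formula.

Let $k\ge k(M)$. By~\eqref{eq:H1} there are smooth pairs with
$\cJ_0(\pi_n,\phi_n)\to0$. Networks with one $\tanh$ layer are dense in $C^1$
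on compact sets~\cite{HSW} and have bounded derivatives. We may therefore
replace each pair by networks, cutting the encoder off away from $M$. Choose
$\delta_n>0$ with
$\cJ_{\delta_n}(\pi_n,\phi_n)\le\cJ_0(\pi_n,\phi_n)+1/n$.
Theorem~\ref{thm:path} and Corollary~\ref{cor:mfpt} give~(i). Part~(ii) follows
from Theorem~\ref{thm:converse} and~\eqref{eq:H1}.
\end{proof}

\noindent\textbf{Interpretation.}
The threshold depends on neither the drift, the covariance, nor the ambient
embedding. Four dihedral angles can be simulated with four latent variables,
while three dihedral angles also need four. A diffusion on $SO(3)$ needs four
latent variables, although an embedding needs five. On $\R P^4$ the two numbers
are four and eight.

\section{Discussion and Future Work}\label{sec:discussion}

For the pullback construction, accuracy of the dynamics is a first-order
property of the autoencoder. The loss~\eqref{eq:loss} measures it and needs no
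data beyond positions and covariances. Topology keeps this loss away from zero
at the intrinsic dimension only for curves, surfaces, and three-manifolds other
than the sphere. In each of these cases at most four latent variables suffice.

Theorem~\ref{thm:main} concerns what reduced models can represent. It gives no
guarantee for a training algorithm, and we report no experiments. When $k=d$,
the uniform reconstruction error stays bounded below~\cite{KS1}, so the
Lipschitz constants of the round trips must diverge as the loss tends to zero.
Theorem~\ref{thm:path} is insensitive to this growth, but sample size and time
step need not be. The lower bound concerns latent coefficients obtained from
the encoder by~\eqref{eq:coeff}, at any bandwidth. It does not apply to freely
chosen latent dynamics, such as a lift to a covering space in the manner
of~\cite{KS2}.

\medskip
\noindent\textbf{Future work.}
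The main quantitative question is how fast the Lipschitz constants must grow.
The logarithmic cutoff in Proposition~\ref{prop:upper} is needed only when
$k=4$, which suggests that a fifth latent variable may greatly reduce the cost.
It would also be useful to find the latent dimension of hypoelliptic systems,
where the loss sees only the directions in which noise acts.

\appendix
\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:fb}]
Write $\nu$ also for the density, and let
$\bar\cS u=(2\nu)^{-1}\operatorname{div}(\nu\Sigma\nabla u)$. The Riesz theorem,
in the completion of $C_c^\infty$ under $\norm{\cdot}_*$, gives a weak solution
of $u-\bar\cS u=V$ with $\norm{u}_*\le a$. Interior Schauder regularity gives
$u\in C^2$.

The process $Z$ has Lipschitz coefficients and a smooth positive stationary
density. By the time-reversal theorem of Haussmann and Pardoux~\cite{HP},
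$\hat Z_t=Z_{T-t}$ is a diffusion with covariance $\Sigma$ and drift
$-\mu+\nu^{-1}\operatorname{div}(\nu\Sigma)$. Its generator $\bar\cA^*$
satisfies $\bar\cA+\bar\cA^*=2\bar\cS$. In their respective filtrations,
\[
  m_t=u(Z_t)-u(Z_0)-\int_0^t\bar\cA u(Z_s)\,ds,\qquad
  \hat m_t=u(\hat Z_t)-u(\hat Z_0)-\int_0^t\bar\cA^*u(\hat Z_s)\,ds
\]
are continuous local martingales. Each has expected quadratic variation
$T\int Du\,\Sigma\,Du^\top d\nu\le2Ta^2$ at time $T$. By Doob's inequality,
each has expected squared supremum at most $8Ta^2$. Adding the two identities
gives
\[
  -2\int_0^t\bar\cS u(Z_s)\,ds=m_t+\hat m_T-\hat m_{T-t}.
\]
Thus $\E\sup_{t\le T}\abs{\int_0^t\bar\cS u(Z_s)\,ds}^2\le18Ta^2$. By
stationarity, $\E\sup_{t\le T}\abs{\int_0^tu(Z_s)\,ds}^2\le T^2a^2$. Now use
$V=u-\bar\cS u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
For $j=\dim\cC,\dots,\ell+1$ in turn, project each $j$-cube not contained in
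$A$ radially from its center onto its boundary, and fix all other points. The
centers of these cubes belong to $S_\ell\setminus A$. A radial projection does
not change which coordinates lie in $h(\Z+\frac12)$, so it preserves the
complement of $S_\ell$. Each stage is therefore a continuous map
\[
  A\cup(\cC^{(j)}\setminus S_\ell)\to A\cup(\cC^{(j-1)}\setminus S_\ell),
\]
and it is locally Lipschitz off $S_\ell$. Let $\Pi$ be the composition.

Now let $\ell=2$. If $F$ is a $j$-cube with $j\ge3$ and $q$ is its radial
projection, integration over concentric cubes gives
\[
  \int_F\abs{\nabla(g\circ q)}^2
  \le C_jh\int_0^1t^{j-3}\,dt\int_{\partial F}\abs{\nabla g}^2
  =\frac{C_jh}{j-2}\int_{\partial F}\abs{\nabla g}^2 .
\]
Each facet of $F$ either lies in $Q$, or has dimension at least three and is
projected at the next stage. Induction on $j$ proves~\eqref{eq:energy}.

Finally, $u\circ\Pi$ is bounded and locally Lipschitz outside a closed set of
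dimension at most $d-3$, and its gradient is square integrable. In a
bi-Lipschitz chart, almost every coordinate line misses that set. The
characterization of Sobolev functions by absolute continuity on lines gives
$u\circ\Pi\in H^1$.
\end{proof}

\end{document}
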